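# Regularized Wasserstein proximal operators with complex viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized Wasserstein proximal operator when its viscosity $\beta$ is complex. The operator consists of two heat flows joined by a Hadamard division, whose condition number is exponential in $1/\beta$ for real $\beta$. For densities supported away from shocks and caustics, we prove that the real-viscosity operator is an *exact* average of complex-viscosity operators with condition numbers bounded independently of $\beta$. Before caustics form, the resulting normalization is asymptotically optimal. We then compute the zero-dispersion limit for generic potentials and all times. Although the operators are complex, their limit is a Markov kernel. It divides the mass at each point among the critical points of the proximal objective. When there are three, the shares are the angles of a triangle divided by $\pi$. At the birth of a shock in one dimension, half of the mass goes to the local *maximizer*.

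## 1 Introduction

The Wasserstein proximal operator (WPO) of a potential $V$ moves the mass at $y$ to the minimizer of $V(x)+|x-y|^2/(2T)$. Li, Liu and Osher [2] regularized it with a viscosity $\beta>0$ and obtained a closed formula through the Cole–Hopf transformation. Jin, Liu and Yu [1] turned that formula into a quantum algorithm. They solve a heat equation by Schrödingerization [3], divide the initial density by its solution, solve a second heat equation, and multiply by $e^{-V/(2\beta)}$.

The division is the obstacle to small viscosity. For $0\le V\le V^*$, its condition number can be as large as $e^{V^*/(2\beta)}$. In [1] this factor is removed by rescaling $V$ and $T$. That rescaling preserves the unregularized WPO, but it changes the viscosity of the regularized one (Remark 2.1).

Schrödingerization writes each heat flow as an average of flows with imaginary viscosity. This suggests a question: *what does the algorithm compute if the division itself is carried out at complex viscosity?* Write $K_z$ for the operator with $1/(2\beta)=z=\gamma+i\lambda$. Our answer has three parts.

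- First, the average can be moved outside the division (Theorem 3.1). If $\rho_0$ is supported away from shocks and caustics, then for all large real $s$,
$$K_s\rho_0=\int_{\mathbb R}K_{z_s(k)}\rho_0\,\frac{dk}{\pi(1+k^2)},$$
and the divisions on the right are uniformly well conditioned. Before caustics form, the normalization drops from $e^{\Theta(1/\beta)}$ to $\max\det(I+T\nabla^2V)^{1/2}+o(1)$, which is optimal.

- Second, we find the limit $\lambda\to\infty$ with $\gamma$ fixed, shocks and caustics included (Theorem 4.1). A critical point $x_j$ with wave amplitude $A_j$ receives the share
$$w_j=\mathbb P\Big(\Big|\sum_{k\ne j}A_kU_k\Big|<A_j\Big),$$
where the $U_k$ are independent uniform phases. Wherever the amplitude of the minimizer is at least the sum of the others, this is *exactly* the unregularized WPO, already at finite $\gamma$.

- Third, the denominator has zeros, so Theorem 4.1 truncates the division. For $\gamma>0$ we show that an arbitrarily small random perturbation of $V$ makes truncation unnecessary (Theorem 4.2).

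Other quantum algorithms based on the Cole–Hopf transformation use real viscosity [4, 5]. The poles and oscillations of the Burgers equation with imaginary viscosity were analysed by Senouf, Caflisch and Ercolani [6]. Figalli, Klein, Markowich and Sparber [7] computed Bohmian measures after caustics by averaging over the phases of the branches, and we use the same device. Their average is weighted by the squared modulus of the wave function, which suppresses its zeros; ours has no such weight.

The numbers $w_j$ come from the solution of Lagrange's mean motion problem by Bohl and Weyl [8, 9], and they form the gradient of a Ronkin function [10]. The Cauchy weight is that of [3, 11]. Analytic continuation through a zero-free region is a standard method for partition functions [12]. To our knowledge, the averaging formula and the limit kernel for the WPO are new.

Our results concern the continuum operators, and constants may depend on $d$, $V$, $T$ and the support of $\rho_0$. We do not claim a speedup over classical algorithms.

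Section 2 sets up the problem, Section 3 proves the averaging formula, and Section 4 treats the limit. Section 5 works out an example, and Section 6 lists open questions.

## 2 Problem description and overview

### 2.1 The regularized WPO at complex viscosity

**The operator.** Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $T>0$ and $V\in C^\infty(\mathbb T^d)$ with $0\le V\le V^*$. For $z=\gamma+i\lambda\neq0$ with $\gamma\ge0$, set
$$P_z=e^{T\Delta/(2z)},\qquad Z_z=P_z(e^{-zV}),\qquad K_z\rho=e^{-zV}P_z(\rho/Z_z).$$
For real $z=1/(2\beta)$, the function $K_z\rho_0$ is the regularized WPO of $\rho_0$, and $Z_z$ is the function $\eta(T,\cdot)$ of [1].

The operator $P_z$ is a contraction on $L^2$, and it is unitary when $\gamma=0$. It is symmetric for the bilinear pairing, so for smooth $f$,
$$\int f\,K_z\rho\,dx=\int\rho\,\frac{N_z}{Z_z}\,dy,\qquad N_z=P_z(fe^{-zV}).\tag{2.1}$$
In particular, $K_z$ conserves mass.

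**Critical points.** For $x,y\in\mathbb R^d$ put
$$\phi(x,y)=V(x)+\frac{|x-y|^2}{2T},\qquad F(x)=x+T\nabla V(x),\qquad J=|\det\nabla F|.$$
The critical points of $\phi(\cdot,y)$ are the solutions of $F(x)=y$. The regular values of $F$ form an open set of full measure, whose complement is the *caustic*.

A regular value has finitely many preimages $x_1,\dots,x_m$, which are locally smooth in $y$ and distinct modulo $2\pi$. Their number is odd because $F$ has degree one. Define
$$S_j=\phi(x_j,y),\qquad A_j=J(x_j)^{-1/2}e^{-\gamma S_j},\qquad\text{so that}\quad\nabla S_j=\frac{y-x_j}{T}.$$

**The unregularized operator.** We write $x_1$ for a global minimizer. It is unique for almost every $y$, because $\nabla(S_j-S_k)\ne0$ for $j\neq k$. The points with several minimizers form the *shock set*. The unregularized WPO is the push-forward $K_\infty\rho=(x_1)_\#\rho$.

**Remark 2.1.** The substitution $(V,T)\mapsto(V/G,TG)$ turns $K_z$ into $K_{z/G}$. The choice $G=1/\beta$ in [1, Theorem 3.4] therefore produces the operator with viscosity $1$.

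### 2.2 The multiphase form via stationary phase

**Lemma 2.1.** Let $\Omega$ be a compact set of regular values and let $b\in C^\infty(\mathbb T^d)$.

(i) Uniformly for $y\in\Omega$, bounded $\gamma\ge0$ and $|\lambda|\ge1$,
$$P_z(be^{-zV})(y)=\sum_jb(x_j)A_je^{i\theta_j}+O(|\lambda|^{-1}),\qquad\theta_j=\frac\pi2n_j\operatorname{sgn}\lambda-\lambda S_j,$$
where $n_j$ is the Morse index of $x_j$. The estimate is locally uniform in $V\in C^\infty$.

(ii) If the minimizer is unique on $\Omega$, there is $c>0$ such that, for $\gamma\ge1$ and all $\lambda$,
$$e^{zS_1}P_z(be^{-zV})(y)=b(x_1)J(x_1)^{-1/2}+O(|z|^{-1}+e^{-c\gamma}).$$

*Proof.* For $\gamma>0$,
$$P_z(be^{-zV})(y)=\Big(\frac z{2\pi T}\Big)^{d/2}\int_{\mathbb R^d}b(x)e^{-z\phi(x,y)}\,dx.$$
When $|x-y|$ is large, we have $\phi\ge S_1$ and $|\nabla_x\phi|\ge|x-y|/(2T)$, while all higher derivatives of $\phi$ are bounded. Each integration by parts in this region gains a factor $(|z||x-y|)^{-1}$. After a smooth cutoff, the region therefore contributes $O(|z|^{-1}e^{-\gamma S_1})$, uniformly in $\gamma>0$.

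**Part (i).** Apply stationary phase [13, §7.7] to the remaining integral, with large parameter $\lambda$ and amplitude $be^{-\gamma\phi}$. The case $\gamma=0$ follows by continuity.

**Part (ii).** Near $x_1$, choose Morse coordinates with $\phi-S_1=|u|^2/(2T)$. After multiplication by $e^{zS_1}$, this neighbourhood contributes
$$(2\pi)^{-d}\int\widehat g(p)\,e^{-T|p|^2/(2z)}\,dp=g(0)+O(|z|^{-1}),$$
where $g$ is smooth and compactly supported, with $g(0)=b(x_1)J(x_1)^{-1/2}$.

On the rest of the bounded region, $\phi-S_1\ge2c$ for some $c>0$. The $C^n$ norm of $e^{-\gamma(\phi-S_1)}$ there is $O(\gamma^ne^{-2c\gamma})$, and stationary phase in $\lambda$ gains $(1+|\lambda|)^{-d/2}$. Since $|z|\le(1+\gamma)(1+|\lambda|)$, this part is $O(e^{-c\gamma})$. ∎

## 3 A well-conditioned representation via complex viscosity

### 3.1 The averaging formula

Throughout this section, $\Omega\subset\mathbb T^d$ is a compact set disjoint from the caustic and the shock set. Define
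$$\alpha(z)=\max_\Omega\frac1{|Z_z|},\qquad\mu(\gamma)=\min_\Omega\Big(A_1-\sum_{j\ge2}A_j\Big).$$
The operator $K_z/\alpha(z)$ on $L^2(\Omega)$ is a product of three contractions, so $\alpha(z)$ is the normalization of the divide–evolve–multiply procedure.

For real $s$, Lemma 2.1(ii) gives $\alpha(s)=\exp(s\max_\Omega S_1+O(1))$. On the other hand, $\mu(\gamma)>0$ for all sufficiently large $\gamma$.

**Theorem 3.1 (Averaging outside the division).** Fix $\gamma_0\ge0$ with $\mu(\gamma_0)>0$. There is $R>0$ with the following properties. Let
$$D=\{\operatorname{Re}z>\gamma_0,\ |z-\gamma_0|>R\},\qquad H(z)=z-\gamma_0-\frac{R^2}{z-\gamma_0},$$
so that $H$ maps $D$ conformally onto the right half-plane. For real $s=1/(2\beta)>\gamma_0+R$, put $z_s(k)=H^{-1}(ikH(s))\in\partial D$.

(i) For every $\rho\in L^2(\Omega)$,
$$K_s\rho=\int_{\mathbb R}K_{z_s(k)}\rho\,\frac{dk}{\pi(1+k^2)}.\tag{3.1}$$

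(ii) The function $\alpha$ is bounded on $\partial D$, and as $\beta\to0$,
$$\int_{\mathbb R}\alpha(z_s(k))\,\frac{dk}{\pi(1+k^2)}\le\frac1{\mu(\gamma_0)}+O\Big(\beta\log\frac1\beta\Big).\tag{3.2}$$

(iii) Suppose that $m=1$ on $\Omega$ and that $\Omega$ is the closure of its interior. Take $\gamma_0=0$. Then the left side of (3.2) and $\|K_s\|_{L^2(\Omega)\to L^2}$ both converge to $\max_\Omega J(x_1)^{1/2}$.

*Proof.* **A zero-free region.** By Lemma 2.1(ii), there is $\Gamma>\gamma_0$ such that $|e^{zS_1}Z_z|\ge c>0$ on $\Omega$ whenever $\gamma\ge\Gamma$. The quantity
$$e^{\gamma S_1}\Big(A_1-\sum_{j\ge2}A_j\Big)=J(x_1)^{-1/2}-\sum_{j\ge2}J(x_j)^{-1/2}e^{-\gamma(S_j-S_1)}$$
is nondecreasing in $\gamma$. By Lemma 2.1(i), a lower bound of the same kind therefore holds for $\gamma_0\le\gamma\le\Gamma$ and $|\lambda|\ge R_1$, if $R_1$ is large.

Take $R=\Gamma+R_1$. On $\overline D\times\Omega$, the function $e^{zS_1}Z_z$ is then bounded away from zero. By the same lemma, $e^{zS_1}N_z$ is bounded there for each smooth $f$.

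**Part (i).** By (2.1), the function $z\mapsto\int fK_z\rho$ is bounded and holomorphic in $D$, and continuous on $\overline D$. Poisson's formula in the variable $H(z)$ gives (3.1) tested against $f$. On $\partial D$ we have $\gamma\le\gamma_0+R$, so $\alpha$ is bounded there. The integral in (3.1) thus converges in $L^2$, and the identity follows.

**Part (ii).** For $|t|\ge2R$ we have $H^{-1}(it)=\gamma_0+i\lambda$ with $|\lambda|\ge|t|/2$. Lemma 2.1(i) and the boundedness of $\alpha$ give
$$\alpha(H^{-1}(it))\le\frac1{\mu(\gamma_0)}+\frac C{1+|t|}\qquad(t\in\mathbb R).$$
Put $t=kH(s)$ and integrate.

**Part (iii).** Here $1/\mu(0)=\max_\Omega J(x_1)^{1/2}$. A change of variables gives $\|K_\infty\rho\|_2^2=\int|\rho|^2J(x_1)\,dy$, so $\|K_\infty\|=1/\mu(0)$. By Lemma 2.1(ii), $K_s\to K_\infty$ weakly, and hence $\liminf\|K_s\|\ge1/\mu(0)$. Finally, (3.1) shows that $\|K_s\|$ is at most the left side of (3.2). ∎

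No linear combination of contractions, and no block-encoding, can have a normalization smaller than the operator norm. This is the sense in which (iii) is optimal. In that case all but an $O(\beta)$ fraction of the weight in (3.1) lies on the imaginary axis, where both flows are unitary.

The condition on $\gamma_0$ is sharp for the zero-free region. The argument is the classical one for exponential sums.

**Proposition 3.1.** Suppose that $A_1<\sum_{j\ge2}A_j$ at some $y\in\Omega$ for $\gamma=\gamma_0$, and that the gaps $S_j-S_1$, $j\geq 2$, are rationally independent at $y$. Then $Z_z(y)$ has zeros of arbitrarily large modulus in $\operatorname{Re}z>\gamma_0$.

*Proof.* Kronecker's theorem gives $\lambda_n\to\infty$ with $e^{i(\theta_j-\theta_1)}\to-1$ for every $j\ge2$. By Lemma 2.1(i), locally uniformly in $\operatorname{Re}u>0$,
$$e^{(u+i\lambda_n)S_1}Z_{u+i\lambda_n}(y)\longrightarrow J(x_1)^{-1/2}-\sum_{j\ge2}J(x_j)^{-1/2}e^{-u(S_j-S_1)}.$$
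The limit is nonconstant and has a real zero $u>\gamma_0$. Hurwitz's theorem completes the proof. ∎

### 3.2 The normalization factors

Let $\rho_0\in L^2(\Omega)$ be a probability density, and write $\eta_0=e^{-zV}$, $\psi_0=\rho_0/Z_z$ and $\psi_T=P_z\psi_0$. The continuum versions of the four quantities in [1, Lemma 3.2], with the division restricted to $\Omega$, are
$$\frac{\max_\Omega|Z_z|}{\min_\Omega|Z_z|},\qquad\frac{\|\eta_0\|_2}{\|Z_z\|_2},\qquad\frac{\|\psi_0\|_2}{\|\psi_T\|_2},\qquad\frac{\|\psi_T\|_2\|\eta_0\|_2}{\|\psi_T\eta_0\|_2}.$$
All four are bounded uniformly for $z\in\partial D$, hence independently of $\beta$. Indeed, $|\eta_0|$ is bounded above and below on $\mathbb T^d$, so is $|Z_z|$ on $\Omega$, and $\int\eta_0\psi_T=1$.

Restricting (3.1) to $|k|\le1/\varepsilon$ causes an error $O(\varepsilon\|\rho_0\|_2)$ and leaves only frequencies $|\lambda|=O(1/(\beta\varepsilon))$. Exponential ill-conditioning is thus exchanged for polynomially fast oscillation.

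**Remark 3.1.** A grid must resolve these oscillations. Post-selected Hadamard operations on $N_x^d$ grid points also carry a factor of order $N_x^{d/2}$, for real and complex viscosity alike. Theorem 3.1 does not remove that factor.

## 4 The zero-dispersion limit

We now allow $\rho_0$ to meet the shock set and the caustic. We fix $\gamma$ and let $\lambda\to+\infty$.

### 4.1 The limiting weights

For $\delta>0$, define the truncated reciprocal
$$g_\delta(u)=\frac{\bar u}{\max(|u|,\delta)^2}.$$
It is Lipschitz, bounded by $1/\delta$, and equal to $1/u$ for $|u|\ge\delta$.

Let $U_1,\dots,U_m$ be uniform on the unit circle and let $\zeta$ be uniform on the unit disc, all independent. For $A_1,\dots,A_m\ge0$, set
$$\Sigma=\sum_kA_kU_k,\qquad B_j=\Sigma-A_jU_j,\qquad w_j^\delta=\mathbb P(|B_j+\delta\zeta|<A_j),\qquad w_j=w_j^0.$$
The next lemma is essentially due to Bohl and Weyl [8, 9].

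**Lemma 4.1.** (i) We have $\mathbb E[A_jU_jg_\delta(\Sigma)]=w_j^\delta$ and $\sum_jw_j^\delta=\mathbb E\min(1,|\Sigma|^2/\delta^2)$.

(ii) Suppose that $m$ is odd and all $A_j>0$. Then $w_j^\delta\to w_j$ as $\delta\to0$, and $\sum_jw_j=1$. Moreover, $w_j=1$ if and only if $A_j\ge\sum_{k\ne j}A_k$.

(iii) If $m=3$ and $A_1,A_2,A_3$ are the sides of a triangle, then $\pi w_j$ is the angle opposite $A_j$.

*Proof.* For $U$ uniform on the circle, $A\geq0$ and $|B|\ne A$, the residue theorem gives
$$\mathbb E\frac{AU}{AU+B}=\mathbf 1_{|B|<A}.$$
Averaging over the circles $|\zeta|=\text{const}$ then shows that $g_\delta(u)=\mathbb E(u+\delta\zeta)^{-1}$. The absolute integral is at most $2/\delta$, so Fubini's theorem applies. Integrating $A_jU_j/(\Sigma+\delta\zeta)$ over $U_j$ first proves the first identity in (i), and summing over $j$ proves the second.

Part (ii) is trivial for $m=1$. For $m\ge3$, both $|B_j|^2$ and $|\Sigma|^2$ are nonconstant trigonometric polynomials, so their laws have no atoms. The claims follow from (i) and from $\max|B_j|=\sum_{k\neq j}A_k$.

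For (iii), the law of cosines shows that $|A_2-A_3e^{i\theta}|<A_1$, with $|\theta|\le\pi$, exactly when $|\theta|$ is smaller than the angle opposite $A_1$. ∎

### 4.2 Truncated Hadamard division

**Definition 4.1.** The potential $V$ is *nonresonant* if, for almost every regular value $y$, no nonzero $k\in\mathbb Z^m$ satisfies both $\sum_jk_j=0$ and $\sum_jk_jx_j(y)=0$.

This condition is generic by Theorem 4.2(i). It implies the rational independence in Proposition 3.1 for almost every $y$.

It is useful to allow a smooth amplitude $a\ge0$. Put $\eta_0=ae^{-zV}$, replace $A_j$ by $a(x_j)A_j$, and define
$$K_{z,\delta}\rho=\eta_0P_z\big(\rho\,g_\delta(P_z\eta_0)\big),\qquad\int f\,L_{\gamma,\delta}\rho\,dx=\int\rho(y)\sum_jw_j^\delta(y)f(x_j(y))\,dy.$$
Unless stated otherwise, $a=1$. We write $L_\gamma=L_{\gamma,0}$.

**Theorem 4.1 (Zero-dispersion limit).** Let $V$ be nonresonant and let $\gamma\ge0$.

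(i) For every smooth $a\geq0$, every $\delta>0$ and every $\rho\in L^2$,
$$K_{\gamma+i\lambda,\delta}\,\rho\rightharpoonup L_{\gamma,\delta}\,\rho\quad\text{weakly in }L^2\text{ as }\lambda\to\infty.$$

(ii) Let $a=1$ and let $\rho_0$ be a probability density. As $\delta\to0$, the function $L_{\gamma,\delta}\rho_0$ converges in $L^1$ to the probability density $L_\gamma\rho_0$, and
$$\|L_\gamma\rho_0-K_\infty\rho_0\|_1=2\int\rho_0(1-w_1)\,dy.$$
In particular, $L_\gamma\rho_0=K_\infty\rho_0$ if and only if $A_1\ge\sum_{j\ge2}A_j$ almost everywhere on $\{\rho_0>0\}$.

*Proof.* **Part (i).** The operators $K_{z,\delta}$ have norm at most $\|a\|_\infty/\delta$. By density and linearity, it suffices to test against a smooth $f$, with $\rho$ supported in a closed ball of regular values. On this ball we label the branches continuously. Lemma 2.1(i) gives
$$\int fK_{z,\delta}\rho=\int\rho(y)\,Q(y,\theta(y))\,dy+O(\lambda^{-1}),$$
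where
$$Q(y,\theta)=\Big(\sum_jf(x_j)A_je^{i\theta_j}\Big)\,g_\delta\Big(\sum_jA_je^{i\theta_j}\Big).$$

The function $Q$ is continuous and invariant under a common shift of all the $\theta_j$. By Fejér's theorem it is a uniform limit of finite sums $\sum_kq_k(y)e^{ik\cdot\theta}$ over integer vectors with $\sum_jk_j=0$. For such a vector $k\ne0$, nonresonance gives
$$\nabla(k\cdot S)=-\frac1T\sum_jk_jx_j\ne0\quad\text{almost everywhere}.$$
Using $k\cdot S$ as a local coordinate, the Riemann–Lebesgue lemma yields $\int\rho\,q_ke^{-i\lambda k\cdot S}\,dy\to0$. Only the mean of $Q$ over $\theta$ survives. By Lemma 4.1(i), that mean is $\sum_jw_j^\delta f(x_j)$.

**Part (ii).** A point $x$ determines $y=F(x)$, so different branches have disjoint images. Hence
$$\|L_{\gamma,\delta}\rho_0-L_\gamma\rho_0\|_1=\int\rho_0\sum_j|w_j^\delta-w_j|\,dy,$$
and likewise for $K_\infty$, whose weights are $(1,0,\dots,0)$. Lemma 4.1(ii) and dominated convergence finish the proof. ∎

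**Remark 4.1.** The limit solves a proximal problem of its own. The Ronkin function $\mathcal R(\ell)=\mathbb E\log|\sum_je^{\ell_j}U_j|$ is convex [10], and Jensen's formula gives $\nabla\mathcal R(\log A)=w$. Therefore $w$ minimizes
$$\sum_jp_j\Big(\gamma S_j+\frac12\log J(x_j)\Big)+\mathcal R^*(p)$$
over probability vectors $p$. The Legendre transform $\mathcal R^*$ takes the place of the Boltzmann entropy. For $m=3$ it is the surface tension of lozenge tilings [14].

Near a shock, the Jacobians can favour the wrong minimizer. A suitable amplitude cancels them and captures the shock with exponential accuracy.

**Proposition 4.1.** Let $\Omega$ be a compact set on which $\phi(\cdot,y)$ has at most two global minimizers, all nondegenerate. There are a smooth amplitude $a$ and constants $c,C>0$ such that, with $\delta=e^{-\gamma(V^*+1)}$,
$$\|L_{\gamma,\delta}\rho-K_\infty\rho\|_1\le Ce^{-c\gamma}\|\rho\|_\infty$$
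for all $\gamma\ge1$ and all bounded $\rho$ supported in $\Omega$.

*Proof.* Choose $0\le a\le J^{1/2}$, with equality near the compact set of minimizers associated with $\Omega$. Then $A_1=e^{-\gamma S_1}$ and $A_j\le e^{-\gamma S_j}$ for all $j$.

Near a point with two minimizers, let $S'$ and $S''$ be the two corresponding critical values. All other critical values exceed $S_1$ by some $c\in(0,1]$. Since $S_1\le V^*$,
$$e^{\gamma S_1}\Big(A_1-\sum_{j\ge2}A_j-\delta\Big)\ge1-e^{-\gamma|S'-S''|}-(m+1)e^{-c\gamma}.$$
The area formula gives $\int m\,dy=\int J\,dx<\infty$. Hence $m+1\le e^{c\gamma/2}$ outside a set of measure $O(e^{-c\gamma/2})$. Since $\nabla(S'-S'')\neq0$, we also have $1-e^{-\gamma|S'-S''|}\ge e^{-c\gamma/2}$ outside such a set.

Off these two sets, $w_1^\delta=1$ and the other weights vanish. Near a point with one minimizer, the same argument applies without the term in $S'-S''$. A finite cover of $\Omega$ completes the proof. ∎

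In the limit $\lambda\to\infty$, accuracy $\varepsilon$ across such a shock therefore requires a division bounded only by $\varepsilon^{-O(1)}$.

### 4.3 Exact Hadamard division

Let $\varphi_1,\varphi_2,\dots$ be the real trigonometric basis of $L^2(\mathbb T^d)$. Choose $0<c_0<1$ and $c_n>0$ with $\sum_nc_n\|\varphi_n\|_{C^k}<\infty$ for every $k$. These numbers may be arbitrarily small. With $\xi_0,\xi_1,\dots$ independent and uniform on $[-1,1]$, set
$$V_\xi=\tau\Big(V+\sum_{n\ge1}c_n\xi_n\varphi_n\Big),\qquad\tau=1+c_0\xi_0.$$
Adding a constant to the potential changes neither $K_z$ nor $L_\gamma$, so we may assume that $V_\xi\ge1$.

**Theorem 4.2 (The limit without truncation).** Let $\gamma>0$ and let $\rho_0$ be a bounded probability density. For the potential $V_\xi$, the following hold.

(i) Almost surely, $V_\xi$ is nonresonant.

(ii) For each $\lambda>0$, almost surely $1/Z_z\in L^1$, so that $K_z\rho_0$ is well defined.

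(iii) As $\lambda\to\infty$, every Fourier coefficient of $K_{\gamma+i\lambda}\rho_0$ converges in probability to that of $L_\gamma\rho_0$.

The difficulty is to control $N_z/Z_z$ near the caustic, where Lemma 2.1 gives no information. We use the fact that this ratio is a logarithmic derivative with respect to the potential.

**Lemma 4.2.** Let $(h_y)$ be a measurable family of entire functions, let $\nu$ be a finite positive measure, and let $r>0$. Put
$$M(y)=\log\frac{\max_{|t|\le4r}|h_y(t)|}{|h_y(0)|}.$$
The set of $t\in[-r,r]$ at which $\int h_y'(t)/h_y(t)\,d\nu(y)$ converges absolutely and exceeds $\varepsilon$ in modulus has length at most $C\varepsilon^{-1}\int M\,d\nu$. The constant $C$ is absolute.

*Proof.* First consider a single function $h$. By Jensen's formula it has $O(M)$ zeros $\sigma$ in $|t|\le2r$. Landau's lemma [15, §3.9] states that
$$\frac{h'(t)}{h(t)}=\sum_\sigma\frac1{t-\sigma}+O\Big(\frac{M+1}r\Big)\qquad(|t|\le r).$$
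On the real line, each term of the sum is a combination of a Poisson kernel and its Hilbert transform, or the Hilbert transform of a point mass. Kolmogorov's weak-type inequality therefore gives
$$|\{t\in[-r,r]:|h'/h|>\varepsilon\}|\le C(M+1)/\varepsilon.$$

In general, we may assume that $\nu$ is a probability measure and that $\int M\,d\nu<\infty$. Draw $y_1,\dots,y_n$ independently from $\nu$. Apply the last bound to $h=\prod_ih_{y_i}$ at level $n\varepsilon$:
$$\Big|\Big\{t\in[-r,r]:\Big|\frac1n\sum_i\frac{h_{y_i}'(t)}{h_{y_i}(t)}\Big|>\varepsilon\Big\}\Big|\le\frac C{n\varepsilon}\Big(1+\sum_iM(y_i)\Big).$$
Let $n\to\infty$, using the strong law of large numbers, Fubini's theorem and Fatou's lemma. ∎

*Proof of Theorem 4.2.* We give the pairs $(\xi,y)$ the product topology and the product measure, and we omit the subscript $z$.

**Step 1: Good pairs.** Call $(\xi,y)$ *good* if $y$ is a regular value for $V_\xi$ and none of the sums $\sum_j\pm A_j$ vanishes. The good pairs form an open set.

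Near a pair with $y$ regular, the map
$$(\xi_1,\dots,\xi_n)\mapsto(x_j,\log A_j)_{j\le m}$$
is a submersion for large $n$. To see this, note that trigonometric polynomials $W$ realize arbitrary 2-jets at the points $x_j$. A perturbation $W$ of the potential moves $x_j$ with velocity $-T(\nabla F(x_j))^{-1}\nabla W(x_j)$. If $\nabla W$ and $\nabla^2W$ vanish at these points, then they stay fixed and $\log A_j$ has derivative $-\gamma W(x_j)$.

Each equation $\sum_jk_jx_j=0$ with $k\ne0$, and each equation $\sum_j\pm A_j=0$, therefore defines a null set. A countable cover and Fubini's theorem prove (i), and show that almost every pair is good.

**Step 2: Existence.** Let $G_z$ be the periodic kernel of $P_z$, which is real-analytic and not identically zero. For $n\ge1$,
$$\partial_{\xi_n}Z(y)=-z\tau c_n\int\varphi_n(x)G_z(x-y)e^{-zV_\xi(x)}\,dx.$$
These numbers span $\mathbb C$ over $\mathbb R$ unless $G_z(\cdot-y)e^{-i\lambda V_\xi}$ takes its values in a real line. In that exceptional case,
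$$\lambda\nabla V_\xi(x)=\operatorname{Im}(\nabla G_z/G_z)(x-y)$$
on a dense open set. This fixes $\nabla V_\xi$ up to translation, and so fixes the modulus of the Fourier coefficient $\widehat V_\xi(e_1)$. The exceptional $\xi$ thus lie in a closed null set.

Near any other $\xi$, compactness of $\mathbb T^d$ gives an $n$ for which $(\xi_1,\dots,\xi_n,y)\mapsto Z$ is a submersion. By parametric transversality, $0$ is almost surely a regular value of $y\mapsto Z(y)$. Since $1/|u|$ is locally integrable on $\mathbb C$, this proves (ii).

**Step 3: Small values on good pairs.** Let $\mathcal K$ be a compact set of good pairs. We claim that, for all large $\lambda$ and all $r>0$,
$$|\{(\xi,y)\in\mathcal K:|Z|<r\}|\le C_{\mathcal K}\,r^2.\tag{4.1}$$
It suffices to work near one good pair. Choose $n$ so that $\varphi_1,\dots,\varphi_n$ interpolate arbitrary values at the $x_j$. Fix $y$ and all coordinates other than $\xi'=(\xi_1,\dots,\xi_n)$. By Lemma 2.1(i),
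$$\lambda^{-1}\partial_{\xi_l}Z=-i\tau c_l\sum_j\varphi_l(x_j)A_je^{i\theta_j}+O(\lambda^{-1}),\qquad\nabla_{\xi'}^2Z=O(\lambda^2).$$

If the numbers $A_je^{i\theta_j}$ lay on one real line, their sum would have modulus $|\sum_j\pm A_j|$, which is bounded below. By compactness there is therefore $r_0>0$ such that, wherever $|Z|\le r_0$, the differential of $Z$ in the variables $\lambda\xi'$ is uniformly surjective onto $\mathbb C$.

In these variables the second derivatives are bounded. By the inverse function theorem, the set $\{|Z|<r\}$ fills a fraction $O(r^2)$ of a ball of fixed radius around any such point. A cover by these balls with bounded overlap proves (4.1) for $r\le r_0$. Larger $r$ is trivial.

Since $N$ is bounded on $\mathcal K$, (4.1) implies
$$\int_{\mathcal K}\Big|\frac NZ-Ng_\delta(Z)\Big|\le C_{\mathcal K}\,\delta,\qquad\int_{\mathcal K}\log^-|Z|\le C_{\mathcal K}.\tag{4.2}$$

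**Step 4: A logarithmic bound everywhere.** The kernel of $P_z$ has $L^1$ norm at most $(|z|/\gamma)^{d/2}$. As a function of $\tau$, the value $Z(y)$ is therefore entire and bounded by $e^{C\lambda}$ on $|\tau|\le4e$, for large $\lambda$. It equals $1$ at $\tau=0$.

Cartan's minimum modulus theorem [16, Ch. I, Theorem 11] then states that, for $0<\varepsilon<1$,
$$\log|Z|\ge-C\lambda\log(e/\varepsilon)\qquad\text{on }|\tau|\le2,$$
outside discs whose radii sum to at most $8\varepsilon$. Hence $\mathbb E(\log^-|Z(y)|)^2\le C\lambda^2$, uniformly in $y$.

Use (4.2) on $\mathcal K$ and the Cauchy–Schwarz inequality on its complement, whose measure can be made arbitrarily small. This gives
$$\mathbb E\int\log^-|Z|\,dy=o(\lambda).\tag{4.3}$$

**Step 5: The remaining pairs.** Fix $f=\varphi_n$ and $\varepsilon>0$. Choose $\mathcal K$ to be a finite union of closed dyadic boxes of good pairs, each restricting finitely many coordinates, with $|\mathcal K^c|\le\varepsilon^2$. Let $E(\xi)=\{y:(\xi,y)\notin\mathcal K\}$.

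For some $r>0$, the range of $\xi_n$ splits into intervals $I$ of length $r$, in whose interiors $E(\xi)$ does not depend on $\xi_n$. Fix the other coordinates and a point $t_0\in I$. Let $h_y(t)$ be the value of $Z(y)$ at $\xi_n=t_0+t$. Then
$$\frac{h_y'}{h_y}=-z\tau c_n\frac NZ,\qquad\log\max_{|t|\le4r}|h_y|\le C(r\lambda+\log\lambda),$$
with $C$ independent of $r$ and $\varepsilon$. Lemma 4.2, with $d\nu=\rho_0\mathbf 1_E\,dy$, gives
$$\Big|\Big\{\xi_n\in I:\Big|\int_E\rho_0\frac NZ\,dy\Big|>\varepsilon\Big\}\Big|\le\frac C{\lambda\varepsilon}\int_E\big(r\lambda+\log\lambda+\log^-|h_y(0)|\big)\,dy.$$
Average over $t_0\in I$, sum over $I$, and integrate over the other coordinates. By (4.3),
$$\mathbb P\Big(\Big|\int_{E(\xi)}\rho_0\frac NZ\,dy\Big|>\varepsilon\Big)\le\frac{C|\mathcal K^c|}\varepsilon+\frac{o(\lambda)}{r\lambda\varepsilon}\le C\varepsilon+o(1).\tag{4.4}$$

**Step 6: Conclusion.** For nonresonant $V_\xi$, apply Theorem 4.1(i) to $\rho_0\mathbf 1_{E(\xi)^c}$. Then use (4.2) and let $\delta\to0$. This shows that
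$$\int_{E(\xi)^c}\rho_0\frac NZ\,dy\longrightarrow\int_{E(\xi)^c}\rho_0\sum_jw_jf(x_j)\,dy$$
in probability. The corresponding integral of $\rho_0\sum_jw_jf(x_j)$ over $E(\xi)$ has mean modulus $O(\varepsilon^2)$. Together with (2.1) and (4.4), and since $\varepsilon$ is arbitrary, this proves (iii). ∎

## 5 Worked example

We first describe the limit at the birth of a shock.

**Proposition 5.1.** Let $d=1$ and fix $\gamma\geq0$. Suppose that at time $T_0$ the equation $F(x)=y_0$ has a single solution $x_0$, with $F'(x_0)=F''(x_0)=0<F'''(x_0)$. For $(y,T)$ near $(y_0,T_0)$ with three critical points $x_-<x_\circ<x_+$, the local maximizer $x_\circ$ has weight
$$w_\circ=\tfrac12+O\big((x_+-x_-)^2\big).$$

*Proof.* Near $x_0$ write $F(x)-y=u(x)(x-x_-)(x-x_\circ)(x-x_+)$. The factor $u$ is a third divided difference of $F$. It is therefore bounded below by a positive constant and has bounded derivatives. Now
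$$A_-^2-A_\circ^2+A_+^2=\sum_j\frac{e^{-2\gamma\phi(x_j,y)}}{F'(x_j)}$$
is the second divided difference of $e^{-2\gamma\phi}/u$, so it is bounded. Also $A_-A_+\ge c(x_+-x_-)^{-2}$. The three amplitudes thus form a triangle in which the angle opposite $A_\circ$ has cosine $O((x_+-x_-)^2)$. Apply Lemma 4.1(iii). ∎

Now take $V(x)=1+\cos x$, so that $F(x)=x-T\sin x$.

**Before the shock.** For $T<1$, Theorem 3.1 applies with $\Omega=\mathbb T$ and $\gamma_0=0$. The direct procedure has normalization $e^{1/\beta+O(1)}$. The normalization of (3.1) tends to $\sqrt{1+T}$.

**At the shock time.** Proposition 5.1 applies with $T_0=1$ and $x_0=y_0=0$. Just after this time, the shares at $y=0$ are close to $\frac14,\frac12,\frac14$.

**After the shock.** For $T=\pi/2$ there are three branches on one interval of $y$, and a single branch elsewhere. The potential is nonresonant. Indeed, by analyticity, an integer relation that holds on a set of positive measure holds on the whole interval. At an endpoint two branches merge, which forces the coefficient of the third to vanish. The other two coefficients then vanish as well.

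At $y=0$ the critical points are $0$ and $\pm\pi/2$, and the maximizer receives the share
$$w_\circ=\frac2\pi\arcsin\frac{e^{-\gamma(1-\pi/4)}}{2\sqrt{\pi/2-1}}.$$
This is about $0.46$ for $\gamma=0$, and it decays exponentially in $\gamma$.

## 6 Conclusion and outlook

Away from shocks and caustics, the regularized WPO is an exact average of uniformly well-conditioned operators of the same form. Across shocks and caustics, the complex-viscosity operators converge to an explicit Markov kernel. One inequality, $A_1>\sum_{j\ge2}A_j$, gives both the zero-free region and the exact selection of the minimizer.

Several questions remain open.

- For **rates**, our limit theorems are qualitative in $\lambda$. A polynomial rate would turn Proposition 4.1 into a resolution estimate across shocks.
- For **resonant potentials**, such as separable ones after the shock time, the phases are confined to a subtorus and the weights change.
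- At **triple points** of the shock set, the correction in Proposition 4.1 does not make any one branch dominant.
- For **nonlinear energies** and the Schrödinger bridge problem, an analogue of (3.1) would need a zero-free region for a self-consistent potential.

## References

[1] S. Jin, N. Liu, Y. Yu, Schrödingerization based quantum algorithms for regularized Wasserstein proximal operators, arXiv:2606.28752.

[2] W. Li, S. Liu, S. Osher, A kernel formula for regularized Wasserstein proximal operators, arXiv:2301.10301.

[3] S. Jin, N. Liu, Y. Yu, Quantum simulation of partial differential equations via Schrödingerization, Phys. Rev. Lett. 133 (2024).

[4] S. Jin, N. Liu, Quantum algorithms for viscosity solutions to nonlinear Hamilton–Jacobi equations based on an entropy penalisation method, arXiv:2512.07919.

[5] S. Jin, C. Ma, E. Zuazua, Transmutation based quantum simulation for non-unitary dynamics, arXiv:2601.03616.

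[6] D. Senouf, R. Caflisch, N. Ercolani, Pole dynamics and oscillations for the complex Burgers equation in the small-dispersion limit, Nonlinearity 9 (1996).

[7] A. Figalli, C. Klein, P. Markowich, C. Sparber, WKB analysis of Bohmian dynamics, Comm. Pure Appl. Math. 67 (2014).

[8] P. Bohl, Über ein in der Theorie der säkularen Störungen vorkommendes Problem, J. Reine Angew. Math. 135 (1909).

[9] H. Weyl, Mean motion, Amer. J. Math. 60 (1938).

[10] M. Passare, H. Rullgård, Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope, Duke Math. J. 121 (2004).

[11] D. An, J.-P. Liu, L. Lin, Linear combination of Hamiltonian simulation for nonunitary dynamics with optimal state preparation cost, Phys. Rev. Lett. 131 (2023).

[12] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, 2016.

[13] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

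[14] R. Kenyon, A. Okounkov, S. Sheffield, Dimers and amoebae, Ann. of Math. 163 (2006).

[15] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed., Oxford University Press, 1986.

[16] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, American Mathematical Society, 1964.
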